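# Finding all fixed points of low-rank recurrent neural networks at square-root cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed points are the usual starting point for explaining what a recurrent neural network (RNN) computes. For piecewise-linear RNNs with $N$ units and rank $R$, Pals et al. showed that all of them can be obtained from $\mathcal O(N^R)$ linear systems. Some networks really have that many fixed points. Here, we show that with monotone activations such networks must be finely tuned. We give an algorithm that always finds all fixed points and never needs more than $\mathcal O(N^R)$ systems. When the output weights of an arbitrary network are perturbed by relative noise $\sigma$, it needs only $(\sqrt N/\sigma)^R$ systems in expectation, up to logarithmic factors and one factor of the bit length. For every fixed noise level, this halves the exponent. The dependence on both $N$ and $\sigma$ is optimal, and monotonicity is necessary. Additionally, for bounded activations and a random constant input, polylogarithmically many systems suffice.

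## 1 Introduction

RNNs fitted to tasks or to neural recordings are commonly interpreted through their fixed points [2]. Two modelling choices help with this. Low-rank connectivity confines the dynamics to a few latent variables [3], and piecewise-linear activations reduce the fixed-point equation to one linear system per linear region [4, 5].

Pals et al. [1, Proposition 1] combined the two. By Zaslavsky's theorem [6], the latent space of a rank-$R$ network has $\mathcal O(N^R)$ linear regions, so $\mathcal O(N^R)$ linear systems give all fixed points. Beise [7] bounds the number of fixed points through the same count, and the regions can be listed in $\mathcal O(N^R)$ time [8]. To our knowledge, no complete method with a smaller exponent is known. The heuristic of Eisenmann et al. [9] can be fast, but can miss fixed points. For the related problem of network verification, the exponent must grow linearly with the dimension under the exponential time hypothesis [10], and in unbounded dimension hardness survives parameter noise [11].

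Here, we reduce the exponent from $R$ to $R/2$ in the sense of smoothed analysis [12]: the network is arbitrary, and only its output weights are slightly perturbed. First, we give an algorithm that achieves this cost and is correct on every input. Second, we prove matching lower bounds. These also show that without a perturbation, or without monotone activations, the exponent $R$ cannot be lowered. Third, we show that for bounded activations a random constant input reduces the number of systems to a power of $\log N$.

## 2 Theory and methods

### 2.1 Piecewise-linear low-rank RNNs

We consider the networks of [1] without dynamical noise,

$$\tau\frac{d\mathbf x}{dt}=-\mathbf x+\mathbf M\mathbf N^{\mathsf T}\phi(\mathbf x),\qquad \phi_i(x)=\sum_{d=1}^D b_{id}\max(x-h_{id},0),\tag{1}$$

where $\mathbf M,\mathbf N\in\mathbb R^{N\times R}$ have rows $\mathbf m_i,\mathbf n_i$. The fixed points are the vectors $\mathbf x=\mathbf M\mathbf z$ for which $\mathbf z$ is a zero of

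$$F(\mathbf z)=-\mathbf z+\sum_{i=1}^N\mathbf n_i\,\phi_i(\mathbf m_i\cdot\mathbf z).\tag{2}$$

We call the network *monotone* if each $\phi_i$ is nondecreasing or nonincreasing. Both activations used in [1], the ReLU and its clipped variant, are monotone.

Throughout, $N\ge2$, and implied constants depend only on $R$ and $D$. As in [1], arithmetic is exact. A *step* consists of $\mathcal O(1)$ linear systems of $R$ equations and $\mathcal O(N\log N)$ further operations (arithmetic, comparisons and random draws). Up to the logarithm, this is the cost of setting up and checking one system in [1].

### 2.2 Networks with imprecise weights

A *$B$-bit number* is an integer multiple of $2^{-B}$ of absolute value at most $2^B$. For a fixed floating-point format, $B$ is a constant.

Let $w_1,\dots,w_N>0$ and $0<\sigma\le1$. Following the bounded-density model of [13], we call a random matrix $\mathbf N$ *$\sigma$-smooth* if its entries are independent, $|n_{ir}|\le w_i$, and $n_{ir}$ has a density bounded by $1/(\sigma w_i)$.

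For example, take any matrix whose $i$-th row has entries bounded by $w_i/2$, and add to each of these entries independent uniform noise from $[-\sigma w_i/2,\sigma w_i/2]$. The parameters $\mathbf M,b,h$ are not perturbed and need not be in general position.

### 2.3 Finding fixed points without visiting all linear regions

**Proposition 1.** Consider a monotone network (1), and let the entries of $\mathbf M,b,h,w$ be given $B$-bit numbers. There is a randomised algorithm that, for every real $\mathbf N$ with $|n_{ir}|\le w_i$, finds all fixed points in $\mathcal O(N^R)$ steps. If $\mathbf N$ is $\sigma$-smooth, its expected number of steps is

$$\mathcal O\!\left(\Big(\frac{\sqrt N}{\sigma}\Big)^{R}\,(B+\log N)\,(\log N)^{1+3R/2}\right).\tag{3}$$

The expected number of fixed points obeys the same bound. The algorithm does not need to know $\sigma$.

*Proof.* See Supplement A.5.

*Sketch.* Look at the part of latent space where the rates $w_i\phi_i$ have Euclidean norm about $\lambda$. There, the weight noise moves $F$ by about $\sigma\lambda$. We cut this part, along random level sets of the rates, into cells on which $F$ varies by about $\varepsilon\lambda$. One evaluation of $F$ then rules out a cell, except with probability about $(\varepsilon/\sigma)^R$.

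The main geometric fact is that only about $(\sqrt N/\varepsilon)^R$ cells are needed, whatever the directions, gains and thresholds of the units. The expected number of surviving cells is therefore about $(\sqrt N/\sigma)^R$ at every resolution $\varepsilon$. We refine only the survivors, until at $\varepsilon\approx N^{-1/2}$ each of them singles out one linear region.

## 3 Further results

### 3.1 The square-root cost is optimal

**Proposition 2.** For all large $N$ there are networks with $B=\mathcal O(\log N)$ and $\sigma$-smooth $\mathbf N$ of each of the following kinds.

**a)** For every $\sigma\in(0,1]$: monotone networks with $D=2$ that have $\Omega(\min(N,\sqrt N/\sigma)^R)$ fixed points with probability at least $2/3$.

**b)** For even $R$ and $\sigma\le1/(4R)$: ReLU networks that always have $\Omega(N^{R/2})$ fixed points.

**c)** For $\sigma\le1/(4R)$: non-monotone networks with $D=3$ that always have $\Omega(N^R)$ fixed points.

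*Proof.* See Supplement A.6.

For $B=\mathcal O(\log N)$, Propositions 1 and 2a thus determine the smoothed cost at every noise level. Up to logarithmic factors, it is

$$\min\big(N,\sqrt N/\sigma\big)^R\ \text{ steps}.$$

The total number of operations is optimal in the same sense, because writing down one fixed point $\mathbf x$ takes $N$ operations.

### 3.2 A random constant input makes the cost polylogarithmic

In the stochastic RNNs of [1], noise enters along the columns of $\mathbf M$. Freezing such a term adds a constant input $\mathbf M\xi$ to Eq. 1.

**Proposition 3.** Let the $\phi_i$ be bounded, but not necessarily monotone. Let $V>0$ satisfy $V\ge\sum_i\|\mathbf n_i\|_\infty\mathrm{TV}(\phi_i)$, where $\mathrm{TV}$ denotes total variation. Assume that $V$ and the entries of $\mathbf M,\mathbf N,b,h$ are $B$-bit numbers. There is a randomised algorithm that finds all fixed points for every $\xi\in[-V,V]^R$. If $\xi$ has a density bounded by $(\sigma V)^{-R}$, its expected number of steps is

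$$\mathcal O\big(\sigma^{-R}(\log N)^{R+1}\big).$$

*Proof.* See Supplement A.7.

For fixed $\sigma$, the total work is then nearly linear in $N$, at every fixed rank.

## 4 Discussion

We showed that completeness does not require visiting all linear regions. After any fixed relative perturbation of the output weights, about the square root of their number suffices. Proposition 1 also applies to a given, non-random network if one adds the noise oneself. One then obtains the exact fixed points of a network whose output weights differ from the given ones by a relative amount $\sigma$. The list meets every set that contains a fixed point under all such perturbations.

Our tools come from computational geometry. The subdivision uses the $\varepsilon$-net argument [14], and refines only relevant cells, as in lazy randomised constructions [16]. The vertex count adapts the sampling technique of Clarkson and Shor [15] and Seidel's proof of the asymptotic upper bound theorem [17]. The new ingredient is their weighted combination in Lemma 5. Square-root laws are also known for the real zeros of centred Gaussian polynomials [18, 19], and one was proposed for fewnomial systems in [20]. Those results count zeros of other function classes, and we do not use them.

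Several limitations remain. The bound (3) is an expectation over the perturbation, which Proposition 2 shows to be unavoidable. For plain ReLUs, our lower bound matches only for even $R$ and constant $\sigma$. At constant $\sigma$ the total work is about $N^{R/2+1}$, against $N^{R+1}$ for the algorithm of [1]; it falls below the cost of merely listing the regions once $R\ge3$. We have not implemented the method, and the logarithmic factors may matter for networks of a few hundred units.

## A Supplemental material

### A.1 Problem definition

A *kink* is a hyperplane $\mathbf m_i\cdot\mathbf z=h_{id}$ with $\mathbf m_i\neq\mathbf 0$. A *region* is a connected component of the complement of the kinks. On the closure of a region, $F$ is affine. Its zeros there are the solutions of one system of $R$ linear equations that lie in this closure. If the system is singular, this describes a possibly empty polyhedron of fixed points.

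We test $\mathbf z=\mathbf 0$ directly. It then suffices to produce a list that includes every region whose closure contains a zero $\mathbf z\ne\mathbf 0$ of $F$.

For a monotone network, replacing $(\phi_i,\mathbf n_i)$ by $(-\phi_i,-\mathbf n_i)$ where necessary makes all $\phi_i$ nondecreasing. They are then nonnegative, since they vanish near $-\infty$. Put $u_i(\mathbf z)=w_i\phi_i(\mathbf m_i\cdot\mathbf z)\ge0$ and $\mathbf c_i=\mathbf n_i/w_i$, so that

$$F(\mathbf z)=-\mathbf z+\sum_i\mathbf c_iu_i(\mathbf z),\qquad\|\mathbf c_i\|_\infty\le1.\tag{4}$$

If $\mathbf N$ is $\sigma$-smooth, the $c_{ir}$ are independent with densities bounded by $1/\sigma$. We will use the following result.

**Theorem 1** ([21, Theorem 1.2], based on results of Rogozin and Ball). If $X_1,\dots,X_N$ are independent with densities bounded by $\kappa$, and $\mathbf y\neq\mathbf 0$, then $\sum_iy_iX_i$ has a density bounded by $\sqrt2\,\kappa/\|\mathbf y\|_2$.

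### A.2 Preliminaries: Witnesses for linear regions

Fixed points may lie on kinks, or arbitrarily far away. We first replace them by approximate fixed points that do neither.

We need a standard fact on small solutions. *A feasible finite system of strict linear inequalities in $R$ variables, with integer coefficients bounded by $H\ge1$, has a rational solution whose numerators and common denominator are at most $(R+1)!\,H^{R+1}$ in absolute value.* To see this, maximise a common slack $s\le1$. The optimum is positive and is attained on a minimal face, which contains a point given by Cramer's rule.

**Lemma 1.** Let $\Lambda=(2^BN)^C$ for a sufficiently large constant $C$. If the closure of a region $O$ contains a zero $\mathbf z^*\neq\mathbf 0$ of (4), then $O$ contains a point $\mathbf z$, called a *witness*, with

$$|\mathbf m_i\cdot\mathbf z-h_{id}|\ge\frac1\Lambda\ \text{ for all kinks},\qquad\frac1\Lambda\le\|\mathbf u(\mathbf z)\|_2\le\Lambda,\qquad\|F(\mathbf z)\|_\infty\le\frac{3\|\mathbf u(\mathbf z)\|_2}{\sqrt N}.$$

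*Proof.* Round each $c_{ir}$ to the nearest multiple of $1/N$, and call the resulting map $F'$. Then $\|F-F'\|_\infty\le\|\mathbf u\|_1/N$ pointwise. Consider the conditions

$$\mathbf z\in O,\qquad\|F'(\mathbf z)\|_\infty<\frac2N\sum_iu_i(\mathbf z).$$

Since $F'$ and $\mathbf u$ are affine on $O$, these form a system of strict linear inequalities. After multiplication by $2^{3B}N$, its coefficients are integers of size $(2^BN)^{\mathcal O(1)}$.

By (4), $\mathbf u(\mathbf z^*)\ne\mathbf 0$. Hence the second condition holds at $\mathbf z^*$ and at nearby points of $O$, so the system is feasible.

Take a small solution $\mathbf z$. The numbers $\mathbf m_i\cdot\mathbf z-h_{id}$ and $u_i(\mathbf z)$ are fractions with numerators and denominators of size $(2^BN)^{\mathcal O(1)}$. The former are nonzero for all kinks, and the latter are not all zero. This gives the first two claims. Finally, $\|F(\mathbf z)\|_\infty\le3\|\mathbf u(\mathbf z)\|_1/N\le3\|\mathbf u(\mathbf z)\|_2/\sqrt N$. ∎

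### A.3 Preliminaries: Random hyperplane arrangements

**Features.** A *feature* is a function $f(\mathbf z)=g(\mathbf a\cdot\mathbf z)$, where $g$ is continuous, nondecreasing and piecewise linear with $\mathcal O(1)$ pieces. Fix a box $X\subset\mathbb R^R$ and features $f_1,\dots,f_\nu$ with $\nu=\mathcal O(N)$. Define

$$I_j=f_j(X),\qquad\ell=\sum_j|I_j|,\qquad\operatorname{dist}(\mathbf z,\mathbf z')=\sum_j|f_j(\mathbf z)-f_j(\mathbf z')|.$$

For $t$ in the interior of the interval $I_j$, let $x_j(t)=\max\{x:g_j(x)=t\}$. The *level hyperplane* at $t$ is $\mathbf a_j\cdot\mathbf z=x_j(t)$. The map $x_j$ is injective, and

$$f_j(\mathbf z)<t\ \Rightarrow\ \mathbf a_j\cdot\mathbf z<x_j(t),\qquad f_j(\mathbf z)>t\ \Rightarrow\ \mathbf a_j\cdot\mathbf z>x_j(t).\tag{5}$$

**Sampling.** Draw levels from independent Poisson processes of intensity $p$ on the intervals $I_j$. Let $\mathcal A_p$ consist of their level hyperplanes and the $2R$ hyperplanes bounding $X$. Its *cells* are the closed full-dimensional polytopes into which it cuts $X$, and $\mathcal V_p$ is the set of their vertices. We obtain $\mathcal A_{2p}$ from $\mathcal A_p$ by adding an independent sample of intensity $p$.

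Given their number, the sampled hyperplanes of each feature have independent offsets without atoms, because $x_j$ is injective. So almost surely every vertex lies on exactly $R$ hyperplanes.

Fix an accuracy $\eta$ with $1\le\ell/\eta=\mathcal O(N^2)$. For a sufficiently large constant $C'$, put

$$T=C'\log N,\qquad K=4(R+1)T,\qquad\mathcal P=\{2^k/\ell:\ k=0,1,2,\dots\}\cap(0,K/\eta].$$

Then $|\mathcal P|=\mathcal O(\log N)$.

**Lemma 2.** With probability at least $3/4$, for every $p\in\mathcal P$, any two points of a common cell of $\mathcal A_p$ satisfy $\operatorname{dist}\le T/p$.

*Proof.* Fix $p$ and let $\gamma=1/(\nu p)$. Call $(\lceil f_j(\mathbf z)/\gamma\rceil)_j$ the *class* of $\mathbf z\in X$. It is determined by membership in the sets $\{f_j>k\gamma\}$ with $k\in\mathbb Z$ and $k\gamma\in I_j$. Each such set is a half-space or is empty, and there are at most $\nu p\ell+\nu=\mathcal O(KN^3)$ of them. So there are $\mathcal O((KN^3)^R)$ classes.

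Suppose $\operatorname{dist}(\mathbf z,\mathbf z')>T/p$. If $k\le k'$ are the $j$-th entries of the two classes, the possibly empty interval $(k\gamma,(k'-1)\gamma)$ lies strictly between $f_j(\mathbf z)$ and $f_j(\mathbf z')$. Its length is at least $|f_j(\mathbf z)-f_j(\mathbf z')|-2\gamma$. These intervals depend only on the two classes, and have total length at least $(T-2)/p$.

With probability at least $1-e^{2-T}$, one of the intervals contains a sampled level. By (5), its hyperplane strictly separates $\mathbf z$ from $\mathbf z'$. A union bound over pairs of classes and over $\mathcal P$ proves the claim for large $C'$. ∎

**Lemma 3.** Let $\rho:X\to[0,\infty)$ be computable in one step and satisfy $|\rho(\mathbf z)-\rho(\mathbf z')|\le\operatorname{dist}(\mathbf z,\mathbf z')$. There is a randomised search that returns a finite set $\mathcal W$ such that every zero of $\rho$ has $\operatorname{dist}<\eta/2$ to a point of $\mathcal W$. The expected number of steps, and the expected size of $\mathcal W$, are

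$$\mathcal O\Big(1+\frac{\ell K}{\eta N}+\sum_{p\in\mathcal P}\mathbb E\,\#\{\mathbf v\in\mathcal V_p:\rho(\mathbf v)\le K/p\}\Big).\tag{6}$$

*Proof.* An *attempt* starts with $X$ as the only retained cell. For each $p\in\mathcal P$, in increasing order, it does the following.

1. Split the retained cells into cells of $\mathcal A_p$, and choose a vertex $\mathbf v_P$ of each new cell $P$.
2. Abandon the attempt if some new cell $P$ has a vertex with $\operatorname{dist}>T/p$ to $\mathbf v_P$.
3. Retain exactly the new cells with $\rho(\mathbf v_P)\le K/(4p)$.

We also abandon the attempt if more than $4\ell K/\eta$ levels are drawn, or if we meet a vertex on more than $R$ hyperplanes. We repeat with fresh samples until an attempt finishes. Then $\mathcal W$ consists of the points $\mathbf v_P$ of the cells retained last.

*Correctness.* Suppose $P$ passes item 2, and let $\mathbf z\in P$. By Carathéodory's theorem, $\mathbf z$ is a convex combination of vertices $\mathbf v_0,\dots,\mathbf v_R$ of $P$. By monotonicity, $f_j(\mathbf z)$ lies between the smallest and the largest of the values $f_j(\mathbf v_k)$. Hence $|f_j(\mathbf z)-f_j(\mathbf v_P)|\le\sum_k|f_j(\mathbf v_k)-f_j(\mathbf v_P)|$. Summing over $j$ gives

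$$\operatorname{dist}(\mathbf z,\mathbf v_P)\le(R+1)T/p=K/(4p).\tag{7}$$

So a cell containing a zero of $\rho$ is never discarded. The last intensity exceeds $K/(2\eta)$, and there (7) is less than $\eta/2$.

*Cost.* Drawing and sorting the levels takes $\mathcal O(1+\ell K/(\eta N))$ steps. To split a cell, start at one of its vertices and traverse the connected graph of vertices and edges of $\mathcal A_p$ inside it. Each vertex has at most $2R$ edges and lies in at most $2^R$ cells. Following an edge takes one step: look up the next hyperplane of each feature in that direction, and take the first one hit. Label each cell by its position among the sorted levels of every feature, and group the vertices by label. In total, this costs $\mathcal O(1)$ steps per vertex visited.

At the first intensity, $\mathbb E|\mathcal V_p|=\mathcal O(1)$. By item 3 and (7), $\rho\le K/(2p)$ throughout a cell retained at intensity $p$. So every vertex visited at the next intensity $p'=2p$ has $\rho\le K/p'$. Thus (6) bounds the expected cost of one attempt.

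By Lemma 2, and Markov's inequality for the number of levels, an attempt finishes with probability at least $1/2$. By Wald's identity, repetition at most doubles the expected cost. ∎

### A.4 Preliminaries: Counting vertices with small rates

The next lemma is a weighted form of Seidel's argument [17].

**Lemma 4.** Let $Q\subset\mathbb R^k$ be a polyhedron given by finitely many inequalities $\mathbf a_i\cdot\mathbf z\le x_i$. Suppose that at each vertex $\mathbf v$, the set $S(\mathbf v)$ of tight inequalities has size $k$. Let $\omega_i\ge0$, and let $e_j$ be the $j$-th elementary symmetric polynomial in the numbers $\omega_i^2$. Then

$$\sum_{\mathbf v}\prod_{i\in S(\mathbf v)}\omega_i\le\sum_{j=0}^k\sqrt{e_je_{k-j}}.$$

*Proof.* Choose a generic vector $\mathbf g$. At every vertex, $\mathbf g=\sum_{i\in S(\mathbf v)}\alpha_i\mathbf a_i$ with all $\alpha_i\ne0$. Split $S(\mathbf v)$ into $S^+(\mathbf v)$ and $S^-(\mathbf v)$ according to the sign of $\alpha_i$. On the face of $Q$ where the inequalities in $S^-(\mathbf v)$ are tight,

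$$\mathbf g\cdot(\mathbf z-\mathbf v)=\sum_{i\in S^+(\mathbf v)}\alpha_i(\mathbf a_i\cdot\mathbf z-x_i)\le0,$$

with equality only at $\mathbf v$. So $S^-(\mathbf v)$ determines $\mathbf v$, as the unique maximiser of $\mathbf g$ on this face. In the same way, $S^+(\mathbf v)$ determines $\mathbf v$ as a unique minimiser.

Now sum over the vertices with $|S^+(\mathbf v)|=j$. The Cauchy–Schwarz inequality gives

$$\sum_{\mathbf v}\prod_{S(\mathbf v)}\omega_i\le\Big(\sum_{\mathbf v}\prod_{S^+(\mathbf v)}\omega_i^2\Big)^{1/2}\Big(\sum_{\mathbf v}\prod_{S^-(\mathbf v)}\omega_i^2\Big)^{1/2}\le\sqrt{e_je_{k-j}},$$

since no index set occurs twice in either sum. Summing over $j$ proves the claim. ∎

**Lemma 5.** Let $y_1,\dots,y_N$ be features with values in $[0,1]$, and sample their levels with intensity $p$. Let $Y$ be a fixed affine subspace of dimension $k$, and let $\beta\ge1$. Consider the points $\mathbf v$ with $\|\mathbf y(\mathbf v)\|_2\le\beta$ that are the unique intersection of $Y$ with $k$ sampled hyperplanes. Their expected number is at most

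$$2(k+1)\big(2p^2\beta^2N\ln(1+2\sqrt N)\big)^{k/2}.$$

*Proof.* The case $k=0$ is trivial. Let $U$ be the set of $i$ for which $|I_i|>0$ and $\mathbf a_i\cdot\mathbf z$ is not constant on $Y$. Let $S$ range over the $k$-subsets of $U$ whose normals are independent along $Y$. For $\mathbf t\in\prod_{i\in S}I_i$, let $\mathbf v(S,\mathbf t)$ be the point where the corresponding level hyperplanes meet $Y$. Since the Poisson processes are independent, the expected number is at most $p^k\mathcal I$, where

$$\mathcal I=\sum_S\int\mathbf 1\big[\|\mathbf y(\mathbf v(S,\mathbf t))\|_2\le\beta\big]\,d\mathbf t.$$

We bound $\mathcal I$ using an auxiliary random polyhedron. Put

$$\Phi(t)=\frac{t^2}{4\beta^2}+\frac{t}{4\beta\sqrt N},\qquad\text{so that }\Phi(1)\le\tfrac12.$$

Independently for $i\in U$, let $\theta_i$ have density $\Phi'$ on $I_i\subset[0,1]$, and let $\theta_i=\infty$ with the remaining probability. Set $\omega_i=1/\Phi'(\theta_i)$ if $\theta_i$ is finite, and $\omega_i=0$ otherwise. Define

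$$Q=\{\mathbf z\in Y:\ \mathbf a_i\cdot\mathbf z\le x_i(\theta_i)\text{ for all }i\in U\text{ with }\theta_i<\infty\}.$$

The finite offsets have no atoms, so $Q$ almost surely satisfies the hypothesis of Lemma 4.

Condition on $(\theta_i)_{i\in S}=\mathbf t$, where $\mathbf v=\mathbf v(S,\mathbf t)$ has $\|\mathbf y(\mathbf v)\|_2\le\beta$. The probability that $\theta_i\le y_i(\mathbf v)$ for some $i\in U\setminus S$ is at most

$$\sum_i\Phi(y_i(\mathbf v))=\frac{\|\mathbf y(\mathbf v)\|_2^2}{4\beta^2}+\frac{\|\mathbf y(\mathbf v)\|_1}{4\beta\sqrt N}\le\frac12.$$

If this does not happen, (5) shows that $\mathbf v$ is a vertex of $Q$ with $S(\mathbf v)=S$. Its weight $\prod_{i\in S}\omega_i$ cancels the density of $\mathbf t$. Integrating over $\mathbf t$ and summing over $S$ gives

$$\frac{\mathcal I}2\le\mathbb E\sum_{\mathbf v\text{ vertex of }Q}\ \prod_{i\in S(\mathbf v)}\omega_i\le\sum_{j=0}^k\sqrt{\mathbb E e_j\;\mathbb Ee_{k-j}},$$

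where we used Lemma 4 and Cauchy–Schwarz. By independence, $\mathbb Ee_j\le(\sum_i\mathbb E\omega_i^2)^j$. Moreover,

$$\mathbb E\omega_i^2\le\int_0^1\frac{dt}{\Phi'(t)}=2\beta^2\ln\Big(1+\frac{2\sqrt N}{\beta}\Big).$$

Hence $\mathcal I\le2(k+1)\big(2\beta^2N\ln(1+2\sqrt N)\big)^{k/2}$. ∎

### A.5 Proof of Proposition 1

*Proof.* We run one search for each power of two $\lambda\in[1/\Lambda,2\Lambda]$. There are $\mathcal O(B+\log N)$ such scales.

**The search at scale $\lambda$.** Let $\eta=N^{-1/2}$ and $X=\{\|\mathbf z\|_\infty\le4\sqrt N\lambda\}$. We use three kinds of features:

- the *rates* $y_i(\mathbf z)=\min(u_i(\mathbf z)/\lambda,\,1)$;
- the *coordinates* $z_r/\lambda$;
- for each kink, the *ramp* $\eta\min\big(1,\max\big(0,\tfrac12+\tfrac\Lambda2(\mathbf m_i\cdot\mathbf z-h_{id})\big)\big)$.

None of these depends on $\mathbf N$. The ranges of the coordinates and ramps have total length between $8R\sqrt N$ and $(8R+D)\sqrt N$. So $\ell=\mathcal O(N)$ and $1\le\ell/\eta=\mathcal O(N^{3/2})$. Define

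$$G(\mathbf z)=-\mathbf z/\lambda+\sum_i\mathbf c_iy_i(\mathbf z),$$

$$\rho(\mathbf z)=\max\Big\{0,\ \|G(\mathbf z)\|_\infty-3\eta,\ \|\mathbf y(\mathbf z)\|_2-1,\ \tfrac12-\|\mathbf y(\mathbf z)\|_2\Big\}.$$

Since $\|\mathbf c_i\|_\infty\le1$, the function $\rho$ satisfies the hypothesis of Lemma 3. We run the search, and list the region of every returned point that is not on a kink.

**Correctness.** Suppose the closure of a region $O$ contains a zero of $F$ other than the origin. Let $\mathbf z\in O$ be a witness, and take the scale with $\lambda/2<\|\mathbf u(\mathbf z)\|_2\le\lambda$. By (4),

$$\|\mathbf z\|_\infty\le\|\mathbf u(\mathbf z)\|_1+\|F(\mathbf z)\|_\infty\le4\sqrt N\lambda,$$

so $\mathbf z\in X$. No rate is truncated at $\mathbf z$, so $G(\mathbf z)=F(\mathbf z)/\lambda$ and $\rho(\mathbf z)=0$. The search therefore returns a point $\mathbf v$ with $\operatorname{dist}(\mathbf v,\mathbf z)<\eta/2$.

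Every ramp equals $0$ or $\eta$ at the witness, and equals $\eta/2$ exactly on its kink. Thus $\mathbf v$ lies strictly on the same side of every kink as $\mathbf z$, and $O$ is listed. This argument holds for every admissible $\mathbf N$.

**Number of vertices.** Call the hyperplanes of coordinates, ramps and box facets *auxiliary*. A vertex of $\mathcal A_p$ is the intersection of $k$ rate hyperplanes and $R-k$ auxiliary hyperplanes, for some $0\le k\le R$. The expected number of $(R-k)$-sets of auxiliary hyperplanes is $\mathcal O((1+p\sqrt N)^{R-k})$.

Condition on the auxiliary hyperplanes, and apply Lemma 5 to each of their $k$-dimensional intersections. For $\beta\ge1$, this gives

$$\mathbb E\,\#\{\mathbf v\in\mathcal V_p:\|\mathbf y(\mathbf v)\|_2\le\beta\}=\mathcal O\Big(\big(1+p\beta\sqrt{N\log N}\big)^R\Big).\tag{8}$$

**Expected cost.** Let $\mathbf N$ be $\sigma$-smooth. Fix $p\in\mathcal P$ and put $\varepsilon=K/p\ge\eta$. We bound the term of (6) belonging to $p$, averaged over $\mathbf N$.

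If $\varepsilon>1/4$, then $\rho(\mathbf v)\le\varepsilon$ implies $\|\mathbf y(\mathbf v)\|_2\le1+\varepsilon\le5\varepsilon$. By (8) with $\beta=5\varepsilon$, the term is $\mathcal O((K\sqrt{N\log N})^R)$.

If $\varepsilon\le1/4$, then $\rho(\mathbf v)\le\varepsilon$ implies

$$\tfrac14\le\|\mathbf y(\mathbf v)\|_2\le\tfrac54\qquad\text{and}\qquad\|G(\mathbf v)\|_\infty\le4\varepsilon.$$

The set $\mathcal V_p$ and the first condition do not depend on $\mathbf N$. Fix a vertex that satisfies the first condition. The $R$ entries of $G(\mathbf v)$ are independent, and by Theorem 1 each has a density bounded by $4\sqrt2/\sigma$. So the second condition holds with probability at most $(32\sqrt2\,\varepsilon/\sigma)^R$. By (8) with $\beta=5/4$, and since $p\ge4K\ge1$, the term is

$$\mathcal O\Big(\big(p\sqrt{N\log N}\big)^R(\varepsilon/\sigma)^R\Big)=\mathcal O\Big(\big(K\sqrt{N\log N}/\sigma\big)^R\Big).$$

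In both cases the term is $\mathcal O((\sqrt N/\sigma)^R(\log N)^{3R/2})$. The sampling term $\ell K/(\eta N)=\mathcal O(\sqrt N\log N)$ is smaller. Summing over $\mathcal O(\log N)$ intensities and $\mathcal O(B+\log N)$ scales gives (3). Solving the system of a listed region takes one further step.

**Worst case and number of fixed points.** We alternate the steps of this method with those of the exhaustive enumeration [1, 8], and stop when either finishes. This at most doubles the cost, and caps it at $\mathcal O(N^R)$.

Finally, the Jacobian determinant of $F$ on a region is a polynomial in $\mathbf N$ that equals $(-1)^R$ at $\mathbf N=\mathbf 0$. It is therefore almost surely nonzero, and then the closure of each region contains at most one zero of $F$. So (3) also bounds the expected number of fixed points. ∎

**Algorithm 1: Pruned search for all fixed points**

```
Input: M, N, b, h, and the bounds w, B
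report z = 0 if F(0) = 0
for each power of two λ in [1/Λ, 2Λ]:
    set up X, the features and ρ at scale λ
    repeat until an attempt is not abandoned:
        cells := {X}
        for p in 𝒫, in increasing order:
            sample levels up to intensity p and split the cells
            abandon the attempt if a check of Lemma 3 fails
            keep the cells P with ρ(v_P) ≤ K/(4p)
    for each remaining cell P with v_P on no kink:
        solve F = 0 on the closed region containing v_P
        report the solutions as x = Mz
```

### A.6 Proof of Proposition 2

We use the Poincaré–Miranda theorem [22]. Consider a continuous map from an $R$-dimensional box to $\mathbb R^R$. Suppose that, for each $r$, its $r$-th component is positive on one facet perpendicular to axis $r$ and negative on the other. Then the map has a zero in the interior of the box.

*Proof.* In all three constructions $w_i=2$. The row $\mathbf n_i$ is a signed coordinate vector $\bar{\mathbf n}_i$ plus independent uniform noise from $[-\sigma,\sigma]$ in each entry. Such an $\mathbf N$ is $\sigma$-smooth. Unused units have $\mathbf m_i=\mathbf 0$ and $\phi_i(0)=0$. All entries of $\mathbf M,b,h$ are integers of size $N^{\mathcal O(1)}$.

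**a)** Let $n=\lfloor N/R\rfloor$, $L=\lceil R^2\sigma\sqrt n\rceil+2$ and $\zeta=n\mathbf z$. For $1\le r\le R$ and $1\le j\le n$, take a unit with activity

$$\max(\zeta_r-j+1,0)-\max(\zeta_r-j,0)$$

and mean weight $s_j\mathbf e_r$. Choose the signs $s_j$ so that their partial sums rise to $L$, and then run back and forth between $L$ and $-L$. For $\zeta\in[0,n]^R$,

$$F_r=Z(\zeta_r)-\zeta_r/n+\sum_{r'=1}^RW_{rr'}(\zeta_{r'}).$$

Here $Z$ interpolates the partial sums of the signs, and each $W_{rr'}$ interpolates a centred random walk with step variance $\sigma^2/3$.

By Kolmogorov's maximal inequality, each walk reaches absolute value $R\sigma\sqrt n$ with probability at most $1/(3R^2)$. So with probability at least $2/3$, we have $|F_r-Z(\zeta_r)|<L$ on $[0,n]^R$ for all $r$. Then every product of intervals between consecutive turning points of $Z$ has a zero of $F$ in its interior. The number of these boxes is

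$$\Big\lfloor\frac{n-L}{2L}\Big\rfloor^R=\Omega\big(\min(N,\sqrt N/\sigma)^R\big).$$

**b)** Let $n=\lfloor2N/R\rfloor$ and $\zeta_r=8n^2(z_r-\frac12)$. For each odd $r$, take $n$ ReLU units with arguments

$$A_j=2j\zeta_r-\zeta_{r+1}-j^2,\qquad1\le j\le n.$$

Their mean weight is $\mathbf e_r$ for odd $j$, and $\mathbf e_{r+1}$ for even $j$.

For each odd $r$, choose some $j<n$, and use $(s,t)=(A_j,A_{j+1})$ as affine coordinates in place of $(\zeta_r,\zeta_{r+1})$. For $s,t\in[0,1]$, we have $\zeta_r\in[j,j+1]$ and $\zeta_{r+1}\in[0,n^2]$. Also,

$$A_{j+k}=(1-k)s+kt-k(k-1)\le0\qquad\text{for integers }k\notin\{0,1\}.$$

So on the resulting unit cube only the $R$ chosen units can be active, and their activities are the coordinates of the cube. After reordering these coordinates, $F_r$ equals the $r$-th of them minus $\frac12$, up to an error of at most $\frac18+R\sigma<\frac12$. Hence $F$ has a zero in the interior of the cube, where exactly the chosen units are active. The $(n-1)^{R/2}$ choices give distinct fixed points.

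**c)** Let $n=\lfloor N/R\rfloor$ and $\zeta=4n\mathbf z$. For $1\le r\le R$ and $1\le j\le n$, take a unit with activity $\max(1-|\zeta_r-j|,0)$ and mean weight $(-1)^j\mathbf e_r$. This activation has $D=3$.

On $[1,n]^R$, the activities belonging to each axis are nonnegative and sum to one. Where $\zeta_r=j$, we therefore have $|F_r-(-1)^j|\le\frac14+R\sigma<1$. So each of the $(n-1)^R$ unit cubes has a zero of $F$ in its interior. ∎

### A.7 Proof of Proposition 3

*Proof.* The fixed points now correspond to the zeros of $F_\xi=F+\xi$. Let $\eta=1/N$ and $X=[-3V,3V]^R$. As features we take the coordinates $z_r/V$, the ramps of height $\eta$ from A.5, and the functions

$$f_i(\mathbf z)=\frac{\|\mathbf n_i\|_\infty}{V}\int_{-\infty}^{\mathbf m_i\cdot\mathbf z}|\phi_i'(x)|\,dx.$$

None of these depends on $\xi$, and $6R\le\ell\le6R+D+1$. The function $\rho=\max(0,\|F_\xi\|_\infty/V-2\eta)$ satisfies the hypothesis of Lemma 3. We run this single search, and solve the systems of the regions of the returned points.

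*Correctness.* Suppose the closure of a region $O$ contains a zero of $F_\xi$. Round each entry of $\xi$ to the nearest multiple of $V/N$, obtaining $\xi'$. The strict linear system

$$\mathbf z\in O,\qquad\|F_{\xi'}(\mathbf z)\|_\infty<V/N$$

is feasible. As in Lemma 1, it has a solution with $|\mathbf m_i\cdot\mathbf z-h_{id}|\ge1/\Lambda$ for all kinks. This solution has $\|F_\xi(\mathbf z)\|_\infty\le2V/N\le V$. Since $|\phi_i|\le\mathrm{TV}(\phi_i)$, it lies in $X$, and it is a zero of $\rho$. The ramp argument of A.5 shows that $O$ is listed.

*Cost.* For $p\in\mathcal P$, we have $\mathbb E|\mathcal V_p|\le(2R+p\ell)^R=\mathcal O(p^R)$. For a fixed vertex $\mathbf v$, the condition $\rho(\mathbf v)\le K/p$ confines $\xi$ to a cube of side $2V(2\eta+K/p)\le6VK/p$. This has probability at most $(6K/(p\sigma))^R$.

Each of the $\mathcal O(\log N)$ intensities thus contributes $\mathcal O((K/\sigma)^R)$ to (6), and the sampling term is $\mathcal O(\log N)$. Since $K=\mathcal O(\log N)$, the claim follows. ∎
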